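# On the Greedy algorithm for selecting a maximum volume sub-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $A\in\mathbb R^{m\times n}$ and an integer $k$, the problem MAX-VOL asks for $k$ columns of $A$ spanning a parallelepiped of the largest volume. Çivril and Magdon-Ismail proved that the Greedy algorithm attains at least $1/k!$ of the optimum. We give a one-paragraph proof of their theorem, for all $m$, $n$ and $k$. It writes the optimal columns in a suitable orthonormal basis and expands one determinant. The same proof replaces $k!$ by $D_k\le k^{k/2}$, the largest determinant of a $k\times k$ matrix with entries $\pm1$. Adapting a known example, we then show that the approximation ratio of Greedy is exactly $1/D_k$ for every $k$.

*Keywords:* Subset selection; Maximum volume sub-matrix; Greedy algorithm; Maximal determinant

## 1. Introduction

Let $0<\delta<1$, and suppose that we must choose two of the unit vectors

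$$
v=\begin{bmatrix}1\\0\end{bmatrix},\qquad
w_1=\begin{bmatrix}\sqrt{1-\delta^2}\\ \delta\end{bmatrix},\qquad
w_2=\begin{bmatrix}\sqrt{1-\delta^2}\\ -\delta\end{bmatrix}
$$

so as to span a large area. An algorithm which commits to $v$ obtains area $\delta$, while $w_1$ and $w_2$ span area $2\delta\sqrt{1-\delta^2}$. The loss is at most a factor of $2$ for a visible reason. The rows of $[w_1\ w_2]$ have entries bounded by $1$ and by $\delta$, the two lengths whose product the algorithm obtains, and a $2\times2$ determinant has two terms. We will see that, in the right coordinates, this explanation applies to every instance.

The general problem, MAX-VOL, is to select $k$ columns of $A\in\mathbb R^{m\times n}$ of maximum volume. The algorithm Greedy repeatedly takes the column farthest from the span of those already taken. Our subject is the main approximation theorem of Çivril and Magdon-Ismail.

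**Theorem 1** ([2, Theorem 11]). *Let $V_k$ be the $k$ columns of $A$ chosen by Greedy, and let $W_k$ be $k$ columns of maximum volume. Then $\mathrm{Vol}(V_k)\ge \mathrm{Vol}(W_k)/k!$.*

We begin with the earlier arguments for this theorem and the work closest to ours. None of it is needed in our proofs.

### 1.1. Exchange arguments for Greedy

The proof in [2] is an induction on $k$ resting on five lemmas. It projects the optimal columns onto the span of the first $k-1$ Greedy columns, extracts a minimal dependent set of projections, and finds a dependence with bounded coefficients. This identifies an optimal column whose distance from the span of the others is at most $k$ times the last Greedy distance. A second induction in [2] constructs instances with ratio approaching $1/2^{k-1}$, which is conjectured there to be the true ratio. The bound $1/k!$ is still the one quoted in recent work [5].

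Gollapudi, Mahabadi and Sivashankar [4] proposed another route. They estimate the effect of a single column exchange through the matrix determinant lemma, and then pass from the Greedy solution to the optimum by $k$ exchanges. The ratio they state, $1/\prod_{i=2}^k(1+\sqrt i)$, does not hold in general (see Remark 6).

### 1.2. Largest sub-determinants and simplices

Greedy is the pivoting rule of Businger and Golub [1] for the QR factorization, in which each diagonal entry of the triangular factor dominates its row. When $k=m$, this fact already bounds every $k\times k$ sub-determinant. Di Summa, Eisenbrand, Faenza and Moldenhauer give a more flexible statement of this kind.

**Lemma 2** ([3, Lemma 3]). *Let $A\in\mathbb R^{k\times n}$ have rank $k$, and let $g_1,\dots,g_k$ be the unnormalized Gram–Schmidt vectors of the Greedy columns. Let $E$ be an ellipsoid centered at the origin such that each $g_j$ lies on a principal axis of $E$ and outside its interior. If $\alpha E$ contains all columns of $A$, then $\mathrm{Vol}(W_k)\le\alpha^k\,\mathrm{Vol}(V_k)$.*

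The ellipsoid with semi-axes $g_j$ allows $\alpha=\sqrt k$, so the square case of Theorem 1 is easy. The difficulty is the case $k<\operatorname{rank}(A)$, where the Greedy columns and the optimal columns may span different subspaces.

For the related problem of finding a largest $k$-simplex in a polytope, Packer [7] obtained an approximation factor $O(k)^{k/2}$. We have not compared his analysis with ours, and we claim no priority for this order of magnitude. Nikolov [6] later obtained the factor $e^{k/2+o(k)}$ by rounding a convex program.

### 1.3. Our contributions

We prove Theorem 1 without exchanges, auxiliary lemmas or induction on $k$. The one idea is to take coordinates in the span of the *optimal* columns, with the $j$th axis orthogonal to the first $j-1$ *Greedy* columns. The axes exist by a dimension count. Such counts are familiar from the Courant–Fischer theorem, and a related one starts the proof in [2]. Our contribution is the observation that in these coordinates the theorem follows from the definition of the determinant.

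The proof is also sharp: it yields the ratio $1/D_k$, and we show that this is exact for every $k$. The matching example is that of [3, Section 2.3], with different parameters and one block removed.

### 1.4. Preliminaries and notation

We identify a matrix with its list of columns. For a set of vectors $S$, let $\pi_S$ be the orthogonal projection onto $\mathrm{span}(S)$, and let $d(u,S)=\|u-\pi_S(u)\|$. The volume of $C=[c_1\cdots c_k]$ is $\mathrm{Vol}(C)=\sqrt{\det(C^TC)}$.

If the columns of $C$ are independent and $Z=[z_1\cdots z_k]$ is any orthonormal basis of their span, then $C=ZM$ with $M_{ji}=z_j\cdot c_i$. Hence $C^TC=M^TM$, and

$$
\mathrm{Vol}(C)=\bigl|\det\,(z_j\cdot c_i)_{j,i=1}^k\bigr|. \tag{1}
$$

For the Gram–Schmidt basis, $M$ is triangular and (1) becomes the usual formula

$$
\mathrm{Vol}(C)=\prod_{j=1}^k d\bigl(c_j,\{c_1,\dots,c_{j-1}\}\bigr). \tag{2}
$$

For dependent columns, both sides of (2) vanish.

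### 1.5. Organization of the paper

Section 2 states the algorithm. Section 2.1 proves Theorem 1 and its sharp form, and Section 2.2 gives the matching example. Section 3 closes with extensions and questions.

## 2. The Greedy algorithm for MAX-VOL

Fix $1\le k\le n$. Ties in the following algorithm may be broken arbitrarily.

> **Algorithm 1: Greedy**
>
> $V_0\leftarrow\emptyset$
>
> **for** $j=1,\dots,k$ **do**
>
> $\quad$ let $v_j$ be an unchosen column of $A$ maximizing $d(v_j,V_{j-1})$
>
> $\quad V_j\leftarrow V_{j-1}\cup\{v_j\}$
>
> **end for**

This is the algorithm of [2], where the distances are maintained as the norms of residual columns. Put $r_j=d(v_j,V_{j-1})$. By (2) and the selection rule,

$$
\mathrm{Vol}(V_k)=r_1\cdots r_k,\qquad\text{and}\qquad d(a,V_{j-1})\le r_j\ \text{ for every column } a \text{ of } A. \tag{3}
$$

### 2.1. Approximation ratio of Greedy

**Proof of Theorem 1.** Let $W_k=\{w_1,\dots,w_k\}$. We may assume that $\mathrm{span}(W_k)$ has dimension $k$, as otherwise $\mathrm{Vol}(W_k)=0$. For $j=k,k-1,\dots,1$, choose a unit vector $z_j\in\mathrm{span}(W_k)$ orthogonal to

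$$
v_1,\dots,v_{j-1},\ z_{j+1},\dots,z_k.
$$

This is possible because we impose only $k-1$ homogeneous linear conditions in a space of dimension $k$. The vectors $z_j$ form an orthonormal basis of $\mathrm{span}(W_k)$. Since $z_j$ is orthogonal to $V_{j-1}$, the Cauchy–Schwarz inequality and (3) give, for all $i$ and $j$,

$$
|z_j\cdot w_i|=\bigl|z_j\cdot\bigl(w_i-\pi_{V_{j-1}}(w_i)\bigr)\bigr|\le d(w_i,V_{j-1})\le r_j. \tag{4}
$$

Expanding the determinant in (1) over the $k!$ permutations $\sigma$, we obtain

$$
\mathrm{Vol}(W_k)\le\sum_{\sigma}\prod_{j=1}^k|z_j\cdot w_{\sigma(j)}|\le k!\,r_1\cdots r_k=k!\,\mathrm{Vol}(V_k).\qquad\square
$$

The proof of Theorem 1 is now complete. The rest of the paper concerns the best constant.

Let $D_k$ be the maximum of $|\det H|$ over $H\in\{-1,1\}^{k\times k}$. A determinant is an affine function of each entry, so the entries of a matrix in $[-1,1]^{k\times k}$ can be moved to $\pm1$ one at a time without decreasing $|\det|$. Thus $D_k$ is also the maximum over $[-1,1]^{k\times k}$. Clearly $D_k\le k!$. Formula (2) gives Hadamard's bound $D_k\le k^{k/2}$, since each column has norm $\sqrt k$.

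**Theorem 3.** $\mathrm{Vol}(V_k)\ge \mathrm{Vol}(W_k)/D_k\ge k^{-k/2}\,\mathrm{Vol}(W_k)$.

**Proof.** Assume again that $\mathrm{Vol}(W_k)>0$. By (4), we can write $z_j\cdot w_i=r_jh_{ji}$ with $|h_{ji}|\le1$. By (1) and (3),

$$
\mathrm{Vol}(W_k)=r_1\cdots r_k\,|\det(h_{ji})|\le D_k\,\mathrm{Vol}(V_k).\qquad\square
$$

### 2.2. A matching lower bound for Greedy

To make (4) nearly tight for all $i$ and $j$ at once, we scale the rows of a sign matrix geometrically, following [3, Section 2.3]. The instances there must remain well rounded, which limits the scaling and leads to a loss of $\Theta(\log k)^{k/2}$. We have no such constraint.

**Theorem 4.** *For every $k\ge1$ and $\epsilon>0$, there is a matrix $A\in\mathbb R^{k\times2k}$ of rank $k$ on which Greedy meets no ties and*

$$
\mathrm{Vol}(W_k)\ge(1-\epsilon)\,D_k\,\mathrm{Vol}(V_k).
$$

*The same inequality holds for a matrix of rank $k$ with unit columns, if the initial tie is broken in favor of the first column.*

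**Proof.** Choose $H\in\{-1,1\}^{k\times k}$ with $|\det H|=D_k$. After negating columns, we may assume that its first row consists of ones. For $0<\delta<1$, let

$$
\Delta=\mathrm{diag}(1,\delta,\dots,\delta^{k-1}),\qquad B=\sqrt{1-\delta^2}\,\Delta H,\qquad A=[\,\Delta\ \ B\,].
$$

Suppose that Greedy has chosen the first $j-1$ columns of $\Delta$, which span the first $j-1$ coordinate axes. The $j$th column of $\Delta$ is at distance $\delta^{j-1}$ from this span, and the later columns of $\Delta$ are closer. Every column of $B$ has squared distance

$$
(1-\delta^2)\sum_{l=j}^k\delta^{2(l-1)}=\delta^{2(j-1)}-\delta^{2k}<\delta^{2(j-1)}.
$$

So Greedy chooses the columns of $\Delta$ in order, and

$$
\frac{\mathrm{Vol}(W_k)}{\mathrm{Vol}(V_k)}\ge\frac{|\det B|}{\det\Delta}=(1-\delta^2)^{k/2}D_k.
$$

This is at least $(1-\epsilon)D_k$ for small $\delta$.

For the second statement, note that all columns of $A$ have norm at most $1$. Increase the first entry of each column until its norm is $1$. The first column remains the first coordinate vector. Once it is chosen, the first row has no effect on distances, so Greedy makes the same choices and obtains the same volume. The columns of $B$ had equal norms and equal positive first entries. Hence the first row of $B$ has been multiplied by a number at least $1$, and $|\det B|$ has not decreased. $\square$

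**Corollary 5.** *For every $k$, the approximation ratio of Greedy, that is, the infimum of $\mathrm{Vol}(V_k)/\mathrm{Vol}(W_k)$ over matrices of rank at least $k$, is exactly $1/D_k$. It equals the value $1/2^{k-1}$ conjectured in [2] if and only if $k\le3$.*

**Proof.** The first statement combines Theorems 3 and 4. The second follows from standard facts about $D_k$, which we verify.

Given a $k\times k$ sign matrix, append a copy of its first column, and then a row of signs whose first and last entries differ. Subtracting the first column from the last shows that $|\det|$ has doubled. Thus $D_{k+1}\ge2D_k$.

We have $D_1=1$ and $D_2=2$. A $3\times3$ sign determinant is divisible by $4$, as one sees by subtracting the first row from the others. It is also at most $3^{3/2}<8$, so $D_3=4$.

When $k$ is a power of $2$, a Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ is a $k\times k$ sign matrix with orthogonal columns (Sylvester's construction), so $D_k=k^{k/2}$. In particular $D_4=16$, and therefore $D_k\ge2^k$ for all $k\ge4$. $\square$

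The failure of the conjecture for large $k$ is already implicit in the example of [3].

**Remark 6.** Theorem 10 of [4], in the numbering of the arXiv version, states that Greedy loses a factor of at most $\prod_{i=2}^k(1+\sqrt i)$. For $k=8$ this product is less than $3100$, whereas Theorem 4 gives losses approaching $D_8=4096$. There is a gap in the proof of Claim 8 of [4]. It bounds $|x^TC^{-1}e_1|$, for a unit triangular matrix $C$, by $\|x\|$ times the largest eigenvalue of $C^{-1}$. Such a bound requires the largest singular value.

## 3. Discussion

The proof uses nothing about Greedy beyond (3), so it adapts easily. If each chosen column is only guaranteed to have at least $\gamma$ times the largest distance, where $0<\gamma\le1$, then (4) holds with $r_j/\gamma$ and the ratio is at least $\gamma^k/D_k$. Over the complex numbers, the same argument with Hadamard's bound gives the ratio $k^{-k/2}$. This is exact for every $k$, since the Fourier matrix can serve as $H$ in Theorem 4.

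Over the reals, Corollary 5 shows that evaluating the ratio for all $k$ is the same task as Hadamard's maximal determinant problem. Two other questions are not addressed here:

- The example of Theorem 4 becomes ill conditioned as $\delta\to0$. What is the exact ratio when the condition number of $A$ is bounded?
- For unit columns, the example relies on a bad first choice. What is the exact ratio if Greedy is run from every starting column and the best output is kept?
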